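# Large-System Bayesian Cramér-Rao Bound in Oracle Compressed Sensing - a Proof by Two Moments of a Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boyer, Couillet, Fleury and Larzabal gave an almost sure deterministic equivalent of the Bayesian Cramér-Rao bound (BCRB) for a sparse vector with known support. Their setting is as follows: (i) the dictionary has independent, centered, sub-Gaussian entries of variance $1/M$; (ii) the ratio of the number $M$ of measurements to the support size tends to a finite limit larger than one; (iii) the noise variance is fixed and the prior variances are bounded above and below. They obtain the result from the Silverstein-Bai theorem. We give a short direct proof, after correcting a misprint in their fixed-point equation. We bound the mean of a determinant and the mean of its inverse square root. Hölder's inequality cancels the leading factors of the two bounds and leaves a Chernoff bound for the BCRB. The only limit theorem needed is the scalar central limit theorem. We then derive the low noise limit (using also the Hanson-Wright inequality), the average over the support, and the error of the oracle linear minimum mean-square-error (LMMSE) estimator.

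## I. INTRODUCTION

In compressed sensing (CS), an estimator that is told the support of the unknown vector is a natural benchmark. The corresponding BCRB is proportional to $\operatorname{Tr}(\mathbf H_{\mathcal S}^T\mathbf H_{\mathcal S}+\mathbf D)^{-1}$, where $\mathbf H_{\mathcal S}$ collects the active columns of a random dictionary and $\mathbf D$ encodes the prior. The main result of Boyer *et al.* [1, Proposition 3.3] approximates this trace, in the large-system regime, by the solution of a scalar equation. Their closed-form limits rest on that result, for which they refer to Silverstein and Bai [2].

The underlying limit goes back to Marchenko and Pastur [3], and its proof has been streamlined several times, notably by Pastur [4] and Yaskov [5]. Related methods for communication models appear in [6], [7]. The shortest treatment known to us is [5]. It covers the case where $\mathbf D$ is a multiple of the identity, and it quotes the step that gives almost sure convergence. An additive matrix is handled in [8] by a further comparison with the Gaussian model. The resolvent approach followed in these works has four ingredients:

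- a leave-one-out expansion of the inverse, with rank-one perturbation bounds;
- a law of large numbers for random quadratic forms;
- a martingale or higher-moment estimate for the fluctuations;
- an argument that approximate solutions of the fixed-point equation are close to the exact one.

Our proof of the main result needs none of the four, and it uses no complex variable. With $Z(t)=\det(\mathbf H_{\mathcal S}^T\mathbf H_{\mathcal S}+\mathbf D+t\mathbf I)$, we bound $\mathbb E Z(t)$ by the binomial formula and $\mathbb E Z(0)^{-1/2}$ by a Gaussian integral. One application of Hölder's inequality then gives the limit and the almost sure convergence together. A general $\mathbf D$ costs no extra work.

The separate devices are known. The formula for $\mathbb EZ(t)$ is the expected characteristic polynomial identity of Marcus, Spielman and Srivastava [9]. The closest earlier use of it that we know is by Chen, Goldsmith and Eldar [10], who estimate log-determinants by combining an expected determinant with concentration inequalities for spectral measures. Averaging a Gaussian integral over the matrix is the "annealed" form of the Edwards-Jones calculation [11], [12], where it serves as a heuristic. Guionnet and Husson [13] restrict averages of this kind to delocalized vectors. Our contribution is to pair the two one-sided moment bounds, which makes the annealed calculation rigorous without a matrix concentration theorem. To our knowledge, this argument has not appeared before.

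Section II fixes the model. Section III proves the main result and draws its consequences for the BCRB. Section IV treats the oracle LMMSE estimator.

## II. THE COMPRESSED SENSING MODEL

Let $\mathbf H$ be a real $M\times N$ dictionary and $\mathcal S$ a support of cardinality $K$. The observation is

$$\mathbf y=\mathbf H_{\mathcal S}\boldsymbol\theta_{\mathcal S}+\mathbf n, \tag{1}$$

where $\mathbf n$ is white Gaussian noise of variance $\sigma^2$. The amplitudes are independent centered generalized normal variables, with fixed shape parameter $\beta>1/2$ and covariance matrix $\mathbf R_{\boldsymbol\theta_{\mathcal S}}$. Put $\gamma=\beta^2\Gamma(2-1/\beta)\Gamma(3/\beta)/\Gamma(1/\beta)^2$, the constant written $g_\beta\mathrm{SDR}_\beta$ in [1]. The quantity under study is the conditional BCRB [1, Eq. (37)]:

$$\mathcal C_{\mathcal S}=\sigma^2\operatorname{Tr}\mathbf Q,\qquad \mathbf Q\stackrel{\text{def.}}{=}(\mathbf H_{\mathcal S}^T\mathbf H_{\mathcal S}+\mathbf D)^{-1},\qquad \mathbf D\stackrel{\text{def.}}{=}\sigma^2\gamma\,\mathbf R_{\boldsymbol\theta_{\mathcal S}}^{-1}. \tag{2}$$

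We work under the hypotheses of [1]:

- $A_1$. For large $M$, the eigenvalues of $\mathbf R_{\boldsymbol\theta_{\mathcal S}}$ lie in a fixed compact subset of $(0,\infty)$.
- $A_2$. We have $K<M$ and $\rho_{\rm dic.}=M/K\to\bar\rho_{\rm dic.}\in(1,\infty)$. The support is independent of $\mathbf H$, and statements about $\mathcal C_{\mathcal S}$ are conditional on it.
- $A_3$. The entries of $\sqrt M\,\mathbf H$ are independent, centered, of unit variance and uniformly sub-Gaussian.

For fixed $\sigma>0$, there are therefore constants $d>0$ and $\kappa<\infty$ such that, for large $M$,

$$\mathbf D\succeq d\,\mathbf I,\qquad \mathbb E|\sqrt M H_{ij}|^3\le\kappa. \tag{3}$$

The proof of the main result uses $A_1$ and sub-Gaussianity only through (3), and it applies to any symmetric $\mathbf D\succeq d\,\mathbf I$. The letter $C$ denotes constants that depend only on $d$ and $\kappa$. The rows of $\mathbf H_{\mathcal S}$ are written $\mathbf h_1^T,\dots,\mathbf h_M^T$.

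We use the central limit theorem in Lindeberg's form [14]. If $X_1,\dots,X_K$ are independent and centered, $G$ is centered Gaussian with the variance of their sum, and $\psi$ has a bounded continuous third derivative, then

$$\Big|\mathbb E\,\psi\Big(\sum_kX_k\Big)-\mathbb E\,\psi(G)\Big|\le\frac12\|\psi'''\|_\infty\sum_k\mathbb E|X_k|^3. \tag{4}$$

This follows by replacing the $X_k$ one at a time with Gaussians of the same variance, since the Taylor terms of order at most two cancel in expectation.

## III. LARGE-SYSTEM BAYESIAN LOWER BOUNDS

### A. Two moments of a determinant

Define

$$Z(t)=\det(\mathbf H_{\mathcal S}^T\mathbf H_{\mathcal S}+\mathbf D+t\mathbf I),\qquad p(t)=\det(\mathbf D+t\mathbf I),\qquad F(a)=\frac{\exp(a-1)}{a}\,p(a)^{1/M}. \tag{5}$$

*1) The scalar equation:* For $\rho>1$ and $a\ge0$, let

$$\varphi_\rho(a)=a-1+\frac1\rho\cdot\frac aK\operatorname{Tr}(\mathbf D+a\mathbf I)^{-1}. \tag{6}$$

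The factor $\frac aK\operatorname{Tr}(\mathbf D+a\mathbf I)^{-1}$ increases with $a$ and lies in $[0,1]$. Hence $\varphi_\rho$ has slope at least one and a unique zero $a(\rho)$, which lies in $[1-1/\rho,1)$. The substitution $a=1/(1+e/\rho)$ turns $\varphi_\rho(a)=0$ into

$$e=\frac1K\operatorname{Tr}\Big(\frac1{1+e/\rho}\,\mathbf I+\mathbf D\Big)^{-1}. \tag{7}$$

So (7) has the unique positive solution $e(\rho)=\frac1K\operatorname{Tr}(\mathbf D+a(\rho)\mathbf I)^{-1}$. Since $|\varphi_\rho-\varphi_{\rho'}|\le|1/\rho-1/\rho'|$, the slope bound also gives

$$|e(\rho)-e(\rho')|\le d^{-2}|a(\rho)-a(\rho')|\le d^{-2}|1/\rho-1/\rho'|. \tag{8}$$

Finally, $aF'(a)/F(a)=\varphi_{\rho_{\rm dic.}}(a)$. Thus $a_*=a(\rho_{\rm dic.})$ minimizes $F$ on $(0,\infty)$.

*2) The positive moment:*

*Lemma 3.1:* For all $a>0$ and $t\ge-d$,

$$\mathbb EZ(t)\le3\sqrt M\,F(a)^M\,\frac{p(a+t)}{p(a)}. \tag{9}$$

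**Proof** For a fixed matrix $\mathbf A$, we have $\det(\mathbf A+\mathbf h\mathbf h^T)=\det\mathbf A+\mathbf h^T\operatorname{adj}(\mathbf A)\mathbf h$ and $\partial_t\det(\mathbf A+t\mathbf I)=\operatorname{Tr}\operatorname{adj}(\mathbf A+t\mathbf I)$. As $\mathbb E\,\mathbf h_i\mathbf h_i^T=\mathbf I/M$, it follows that

$$\mathbb E\det(\mathbf A+t\mathbf I+\mathbf h_i\mathbf h_i^T)=(1+\partial_t/M)\det(\mathbf A+t\mathbf I).$$

Averaging over the $M$ independent rows in turn yields

$$\mathbb EZ(t)=(1+\partial_t/M)^Mp(t)=\sum_{s=0}^K\frac{M!}{(M-s)!\,M^s}\,\frac{p^{(s)}(t)}{s!}. \tag{10}$$

Each $p^{(s)}(t)$ is nonnegative because $\mathbf D+t\mathbf I\succeq0$. The inequality $(aM)^{M-s}/(M-s)!\le\exp(aM)$ and Stirling's bound $M!\le3\sqrt M\,M^M\exp(-M)$ give

$$\frac{M!}{(M-s)!\,M^s}\le3\sqrt M\Big(\frac{\exp(a-1)}a\Big)^Ma^s.$$

Insert this in (10) and use $\sum_sa^sp^{(s)}(t)/s!=p(a+t)$. ∎

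*3) The negative moment:*

*Lemma 3.2:* Under (3),

$$\mathbb EZ(0)^{-1/2}\le\exp(C\sqrt M)\,F(a_*)^{-M/2}. \tag{11}$$

**Proof** Consider the deterministic set $B=\{\mathbf u\in\mathbb R^K:\sum_k|u_k|^3\le4d^{-3/2}M\}$. For every $\mathbf H$ we have $\mathbf Q\preceq\mathbf I/d$, so each coordinate of an $\mathcal N(\mathbf 0,\mathbf Q)$ vector has third absolute moment at most $2d^{-3/2}$. By Markov's inequality, this law gives $B$ mass at least $1/2$. Written with the Gaussian density, this says

$$Z(0)^{-1/2}\le\frac2{(2\pi)^{K/2}}\int_B\exp\Big(-\frac{\mathbf u^T\mathbf D\mathbf u}2\Big)\prod_{i=1}^M\psi(\mathbf h_i^T\mathbf u)\,\mathrm d\mathbf u,\qquad\psi(x)=\exp(-x^2/2). \tag{12}$$

For fixed $\mathbf u\in B$, inequality (4) gives

$$\big|\mathbb E\,\psi(\mathbf h_i^T\mathbf u)-(1+\|\mathbf u\|^2/M)^{-1/2}\big|\le C/\sqrt M. \tag{13}$$

On $B$ we have $\|\mathbf u\|^2\le K+\sum_k|u_k|^3\le CM$, so the relative error in (13) is also at most $C/\sqrt M$. Let $M\alpha$ be a chi-square variable with $M$ degrees of freedom. By independence of the rows,

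$$\mathbb E\prod_{i=1}^M\psi(\mathbf h_i^T\mathbf u)\le\exp(C\sqrt M)\,(1+\|\mathbf u\|^2/M)^{-M/2}=\exp(C\sqrt M)\,\mathbb E\exp(-\alpha\|\mathbf u\|^2/2).$$

Take expectations in (12), insert this bound, and extend the integral to $\mathbb R^K$. This gives

$$\mathbb EZ(0)^{-1/2}\le2\exp(C\sqrt M)\,\mathbb E\,p(\alpha)^{-1/2}. \tag{14}$$

The density of $\alpha$ is $c_M\,a^{-1}(a\exp(1-a))^{M/2}$, where $c_M=(M/2)^{M/2}\exp(-M/2)/\Gamma(M/2)\le\sqrt M$ by Stirling's bound. Since $a_*$ minimizes $F$ and $M\ge2$,

$$F(a_*)^{M/2}\,\mathbb E\,p(\alpha)^{-1/2}=c_M\int_0^\infty\Big(\frac{F(a_*)}{F(a)}\Big)^{M/2}\frac{\mathrm da}a\le\sqrt M\int_0^\infty\frac{F(1)}{aF(a)}\,\mathrm da.$$

The last integrand equals $\exp(1-a)(p(1)/p(a))^{1/M}\le(1+1/d)\exp(1-a)$. The integral is thus at most $C$, and (11) follows from (14). ∎

### B. Asymptotic analysis of the bound

*1) The deterministic equivalent:* We can now prove [1, Proposition 3.3].

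*Proposition 3.3:* Assume $A_1$–$A_3$ and fix $\sigma>0$. Then

$$\frac1K\mathcal C_{\mathcal S}-\sigma^2e_M\to0 \tag{15}$$

almost surely, where $e_M$ is the only positive solution of

$$e=\frac1K\operatorname{Tr}\Big(\frac1{1+e/\bar\rho_{\rm dic.}}\,\mathbf I+\sigma^2\gamma\,\mathbf R_{\boldsymbol\theta_{\mathcal S}}^{-1}\Big)^{-1}. \tag{16}$$

Moreover, whenever (3) holds, the error $X=\frac1K\operatorname{Tr}\mathbf Q-e(\rho_{\rm dic.})$ satisfies, for all $\varepsilon>0$,

$$\Pr(|X|\ge\varepsilon)\le2\exp\big(C\sqrt M-Kd^2\varepsilon^2/12\big). \tag{17}$$

**Proof** Let $|t|\le d/2$. Apply Hölder's inequality, then Lemma 3.1 with $a=a_*$ and Lemma 3.2. The powers of $F(a_*)$ cancel:

$$\mathbb E\Big(\frac{Z(t)}{Z(0)}\Big)^{1/3}\le\big(\mathbb EZ(t)\big)^{1/3}\big(\mathbb EZ(0)^{-1/2}\big)^{2/3}\le\exp(C\sqrt M)\Big(\frac{p(a_*+t)}{p(a_*)}\Big)^{1/3}. \tag{18}$$

The inequalities $x-x^2\le\log(1+x)\le x$ hold for $|x|\le1/2$. Applied to eigenvalues, they give

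$$\frac{Z(t)}{Z(0)}=\det(\mathbf I+t\mathbf Q)\ge\exp\Big(t\operatorname{Tr}\mathbf Q-\frac{Kt^2}{d^2}\Big),\qquad\frac{p(a_*+t)}{p(a_*)}\le\exp\big(tKe(\rho_{\rm dic.})\big).$$

Hence

$$\mathbb E\exp(tKX/3)\le\exp\Big(C\sqrt M+\frac{Kt^2}{3d^2}\Big).$$

For $\varepsilon\le1/d$, Markov's inequality with $t=\pm\varepsilon d^2/2$ gives (17). For larger $\varepsilon$ there is nothing to prove, because $|X|\le1/d$.

By $A_2$, the bound (17) is summable in $M$, so $X\to0$ almost surely by the Borel-Cantelli lemma. Finally, $e_M=e(\bar\rho_{\rm dic.})$, and $e_M-e(\rho_{\rm dic.})\to0$ by (8). ∎

The proof of the main result is complete. The rest of the paper comments on it and applies it.

*Remark 3.4:* Equations (41)–(43) of [1], in the version hal-01346039, show $e\,\bar\rho_{\rm dic.}$ where (16) has $e/\bar\rho_{\rm dic.}$. This is a misprint. The proof of Proposition 3.4 and the formula of Proposition 3.7 in that paper both use (16).

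*Remark 3.5:* Third moments enter only in (13). Suppose instead that the $\sqrt MH_{ij}$ are independent copies of one fixed centered variable of unit variance. For $\mathbf u\in B$, the weights $u_k/\sqrt M$ have bounded Euclidean norm and are uniformly $O(M^{-1/6})$. Apply the Lindeberg-Feller theorem along any sequence $\mathbf u\in B$ for which $\|\mathbf u\|^2/M$ converges. It shows that the left side of (13) is $o(1)$ uniformly on $B$. Then $C\sqrt M$ becomes $o(M)$ throughout, and (15) holds with finite variance alone.

*Remark 3.6:* Let $\mu_M$ be the empirical eigenvalue distribution of $\mathbf R_{\boldsymbol\theta_{\mathcal S}}$. Then

$$\varphi_{\bar\rho_{\rm dic.}}(a)=a-1+\frac1{\bar\rho_{\rm dic.}}\int\frac{av}{\sigma^2\gamma+av}\,\mu_M(\mathrm dv).$$

If $\mu_M\to\mu$ weakly, these functions converge pointwise. Their slopes are at least one, so their zeros converge to the zero $a_\infty$ of the limit. In the setting of Proposition 3.3, $\mathcal C_{\mathcal S}/K$ then tends almost surely to $\sigma^2\bar\rho_{\rm dic.}(1/a_\infty-1)$.

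*2) Closed-form expressions:*

*a) Low noise regime:* When $\sigma$ tends to zero with $M$, no fixed $d$ satisfies (3). For this case [1] invokes a theorem on the smallest eigenvalue. We use instead the following case of the Hanson-Wright inequality [15, Theorem 1.1], which is needed nowhere else. If $\mathbf c$ is a column of $\mathbf H$, $\mathbf P$ is a fixed orthogonal projector and $0<\varepsilon\le1$, then

$$\Pr\big(|\mathbf c^T\mathbf P\mathbf c-\operatorname{rank}(\mathbf P)/M|>\varepsilon\big)\le2\exp(-b\varepsilon^2M), \tag{19}$$

where $b>0$ depends only on the sub-Gaussian constant in $A_3$.

*Proposition 3.7:* Assume $A_1$–$A_3$ and let $\sigma=\sigma_M\to0$ at any rate. Then, almost surely,

$$\frac{\mathcal C_{\mathcal S}}{\sigma^2K}\to\frac{\bar\rho_{\rm dic.}}{\bar\rho_{\rm dic.}-1}. \tag{20}$$

**Proof** Fix $\delta>0$. Eventually $\mathbf D\preceq\delta\mathbf I$. Applying (17) and (8) to the matrix $\delta\mathbf I$ gives $\liminf\operatorname{Tr}\mathbf Q/K\ge1/(\delta+a_\delta)$ almost surely, where

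$$a_\delta=1-\frac1{\bar\rho_{\rm dic.}}\,\frac{a_\delta}{\delta+a_\delta}\ge1-\frac1{\bar\rho_{\rm dic.}}.$$

As $\delta\to0$ we have $a_\delta\to1-1/\bar\rho_{\rm dic.}$, which proves the lower bound.

For the upper bound, let $\Delta_k$ be the squared distance from the $k$-th column of $\mathbf H_{\mathcal S}$ to the span of the others. Given the other columns, $\Delta_k$ is a quadratic form in a projector of rank greater than $M-K$. By (19), a union bound and the Borel-Cantelli lemma, $\liminf\min_k\Delta_k\ge1-1/\bar\rho_{\rm dic.}$ almost surely. Thus $\mathbf H_{\mathcal S}$ eventually has full column rank, and $\operatorname{Tr}\mathbf Q\le\operatorname{Tr}(\mathbf H_{\mathcal S}^T\mathbf H_{\mathcal S})^{-1}=\sum_k1/\Delta_k$ gives the upper bound. ∎

*b) Identical dispersion:* For $x>0$, put

$$r(x)=\frac{\sqrt{\mathcal U(x)^2+4\mathcal V(x)}-\mathcal U(x)}2,\qquad\mathcal U(x)=\sigma^2\big(\bar\rho_{\rm dic.}+(\bar\rho_{\rm dic.}-1)x\big),\qquad\mathcal V(x)=\sigma^4\bar\rho_{\rm dic.}x. \tag{21}$$

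*Proposition 3.8:* In the setting of Proposition 3.3, suppose that $\mathbf R_{\boldsymbol\theta_{\mathcal S}}=\sigma^2\,\mathrm{SNR}\,\mathbf I$ with SNR fixed. Then $\mathcal C_{\mathcal S}/K\to r(\mathrm{SNR}/\gamma)$ almost surely.

**Proof** Here $\mathbf D=\mathbf I/x$ with $x=\mathrm{SNR}/\gamma$. Clearing denominators in (16) shows that $\sigma^2e_M$ is the positive root of $r^2+\mathcal U(x)r-\mathcal V(x)$. ∎

*c) Average over the support:* Let $\Omega$ be the set of supports of size $K$ and put $\mathcal C_\Omega=\sum_{\mathcal S\in\Omega}\Pr(\mathcal S)\,\mathcal C_{\mathcal S}$. We write $e_M(\mathcal S)$ and $X_{\mathcal S}$ to show the dependence on the support.

*Proposition 3.9:* In the setting of Proposition 3.3, suppose that $A_1$ holds uniformly over $\Omega$. Then, for any sequence of support priors that do not depend on $\mathbf H$, almost surely,

$$\frac1K\mathcal C_\Omega-\sigma^2\sum_{\mathcal S\in\Omega}\Pr(\mathcal S)\,e_M(\mathcal S)\to0. \tag{22}$$

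**Proof** Since $|X_{\mathcal S}|\le1/d$, for every $\varepsilon>0$ we have

$$\sum_{\mathcal S}\Pr(\mathcal S)|X_{\mathcal S}|\le\varepsilon+\frac1d\sum_{\mathcal S}\Pr(\mathcal S)\,\mathbf 1\{|X_{\mathcal S}|\ge\varepsilon\}.$$

By (17), the expectation of the last sum is summable in $M$, so that sum tends to zero almost surely. The claim follows because (8) is uniform in $\mathcal S$. ∎

If all amplitudes have the same variance $\sigma^2\,\mathrm{SNR}$, it follows that $\mathcal C_\Omega/K\to r(\mathrm{SNR}/\gamma)$ for every such prior.

## IV. APPLICATION TO THE ORACLE LMMSE ESTIMATOR

The mean-square error of the oracle LMMSE estimator is

$$\operatorname{Var}(\hat{\boldsymbol\theta}_{\mathcal S})=\operatorname{Tr}\big(\sigma^{-2}\mathbf H_{\mathcal S}^T\mathbf H_{\mathcal S}+\mathbf R_{\boldsymbol\theta_{\mathcal S}}^{-1}\big)^{-1}. \tag{23}$$

*Proposition 4.1:* Under their respective hypotheses, Propositions 3.3 and 3.7–3.9 hold with $\operatorname{Var}(\hat{\boldsymbol\theta}_{\mathcal S})$ in place of $\mathcal C_{\mathcal S}$ and with $1$ in place of $\gamma$. In particular, in the setting of Proposition 3.8, $\operatorname{Var}(\hat{\boldsymbol\theta}_{\mathcal S})/K\to r(\mathrm{SNR})$ almost surely.

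**Proof** Expression (23) is (2) with $\gamma=1$, and the proofs above use only that $\gamma$ is a positive constant. ∎

## V. CONCLUSION

Under the hypotheses of [1], the deterministic equivalent of the oracle BCRB follows from upper bounds on two moments of one determinant. The fixed-point equation is the condition that $a$ minimize $F$, and at that point the leading factors of the two bounds cancel. The argument allows a non-diagonal prior term and needs only bounded third moments, or finite variance for entries with a fixed common law.

The method is not designed for sharp rates: (17) controls deviations only down to the order $M^{-1/4}$. We have also not treated dependence within the rows of the dictionary, which [5] allows but the model of [1] does not involve.
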